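# Online Sparse Regression: What Does Overparametrization Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online hard thresholding (OHT) keeps $s$ of $d$ coordinates although the signal has only $s^*<s$, and the spare coordinates fit noise. Existing theory bounds the error after $t$ observations by $O(s\log d/t)$, the order of offline best subset selection. We find the exact asymptotics and show that OHT overfits strictly less than the offline estimator of the same size. Consider a standardized Gaussian design with any bounded condition number, $s=d^{o(1)}$, a detectable signal, and a fixed step size $\eta<1$ in the stable range. A spurious coordinate that enters in round $t$ is then expelled in round $(1+o(1))t/\eta^2$, whatever the covariance and the number of inner steps. The normalized error is therefore a sum of log-periodic sawtooths, and the cumulative risk is the offline risk times $(1-\eta^2)/\log(1/\eta^2)$. Discarding the young coordinates recovers the oracle estimator. For vanishing step sizes, with independent features or an oracle-accurate start, the cost of a spare coordinate falls from $2\log d$ to $2\log d/\log\log d$, where it saturates.

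## 1 Introduction

High-dimensional linear models are often fitted under a cap on the number of nonzero coefficients. Let $\Theta^*\in\mathbb R^d$ be $s^*$-sparse, and let $\mathcal L_t$ be the squared loss on $t$ observations. Best subset selection computes
$$\widehat\Theta_t\in\operatorname{argmin}\{\mathcal L_t(\Theta):\|\Theta\|_0\le s\}.\tag{1}$$
For streaming data, Yang and Sun (2026) introduced online hard thresholding (OHT). When observation $t$ arrives, OHT starts from its previous output and applies the update
$$\Theta\leftarrow\Pi_s\big(\Theta-\eta\nabla\mathcal L_t(\Theta)\big)\tag{2}$$
$K$ times, where $\Pi_s$ keeps the $s$ entries of largest magnitude. They proved a mean squared error of order $s\sigma^2\log d/(\alpha^2t)$, where $\sigma^2$ is the noise variance and $\alpha$ is a strong convexity parameter. Their theorem requires overparametrization, $s>s^*/(\eta\alpha)^2$, which is in any case hard to avoid when $s^*$ is unknown.

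The bound explains how the $m=s-s^*$ spare coordinates help. It leaves three points open about their cost.

1. **Size.** There is no lower bound, and it is unclear whether the factor $\alpha^{-2}$ is real.
2. **Step size.** In the bound, $\eta$ acts as an optimization parameter. A small value brings no statistical benefit.
3. **Warm starts.** The loss changes little between rounds, so one may expect OHT to settle on (1) eventually. The bound neither confirms nor excludes this.

We therefore ask:

> *Does OHT overfit as much as the offline estimator of the same size, and what exactly does a spare coordinate cost?*

We show that it overfits less, and we compute by how much. Let $\Sigma$ be the covariance of the standardized features. Informally, over rounds $N$ to $T$,
$$\sum_{t=N+1}^T\|\Theta_t-\Theta^*\|_\Sigma^2\;\sim\;\underbrace{2m\sigma^2\log d\cdot\log(T/N)}_{\text{offline best subset}}\;\times\;\underbrace{\frac{1-\eta^2}{\log(1/\eta^2)}}_{\text{online discount}}.\tag{3}$$
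The discount is about $0.54$ at $\eta=1/2$ and $0.21$ at $\eta=1/10$. Neither factor depends on $K$ or on the condition number.

Formula (3) follows from a description of the whole trajectory. Every spurious coordinate lives from some round $t$ to round $t/\eta^2$. The data refute it gradually, but it keeps its place and so keeps out competitors that would overfit more. When it is finally replaced, its contribution to the error jumps by the factor $\eta^{-2}$. We also treat $\eta\to0$, where the discount improves until it reaches $1/\log\log d$.

### 1.1 Related Work

The closest work is Yang and Sun (2026), whose algorithm we study unchanged. Risk bounds for offline hard thresholding with a relaxed sparsity level appear in Jain et al. (2014), Liu and Barber (2020), and Yuan and Li (2022). These are upper bounds, and they hold under weaker assumptions than ours. To our knowledge, no earlier result gives the exact risk of OHT or separates it from that of (1). Sun et al. (2018) also work with running sufficient statistics. They refit from these statistics, and their estimators coincide with the offline ones.

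The fixed-point condition behind our results is classical (Blumensath and Davies, 2008; Beck and Eldar, 2013). Zhou and Lin (2026) study the resulting entry barrier for stochastic gradients, as an obstacle to finding true coordinates. We quantify its effect on false ones. Our offline benchmark is a time-uniform version of the maximum spurious correlation calculation of Fan, Shao and Zhou (2018). Burda et al. (2026) study how the leaders among independent diffusions are reshuffled when there is no barrier.

Our pruning rule is related in spirit to stability selection (Meinshausen and Bühlmann, 2010). Fan, Gong, Li and Sun (2018) identify the support in an online problem by a penalized fit on a burn-in sample.

### 1.2 Notation

Write $\|x\|$ for the Euclidean or spectral norm, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $x_F$ for the restriction of $x$ to $F$, padded with zeros when needed. Let $S$ be the support of $\Theta^*$. Coordinates outside $S$ are *null*.

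Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. Terms $o(\cdot)$ and $O(\cdot)$ are uniform over rounds, steps and coordinates, and $x\gg y$ means $y=o(x)$. The letters $c,C$ denote positive constants whose values may differ between occurrences.

## 2 Why Online Hard Thresholding Overfits Less

### 2.1 Problem Setup

We observe i.i.d. pairs with $Y_i=\langle X_i,\Theta^*\rangle+\epsilon_i$, and set
$$\mathcal L_t(\Theta)=\frac1{2t}\sum_{i\le t}(Y_i-\langle X_i,\Theta\rangle)^2.$$
Any initial batch is counted in $t$. Round $t$ consists of $K\ge1$ *steps* of the form (2), which lead from $\Theta_{t-1}$ to $\Theta_t$. The number $K$ is arbitrary, and ties are broken by a fixed rule. We follow the run from $\Theta_N$ to $\Theta_T$.

The coordinates kept by the latest step are *active*. Initially the active set is the support of $\Theta_N$. A coordinate *enters* when it becomes active and is *expelled* when it ceases to be.

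The cumulative risk is
$$\mathcal R(t_1,t_2)=\sum_{t_1<t\le t_2}\|\Theta_t-\Theta^*\|_\Sigma^2 .$$
Each summand is the conditional excess squared error in predicting the next response. The *oracle* $\Theta_t^{\rm or}$ is the least squares estimator supported on $S$.

### 2.2 Why Spurious Coordinates Persist

This subsection is heuristic. Take $\Sigma=I$ and $\sigma=1$. The least squares coefficient of a null coordinate $j$ is about $Z_{t,j}/\sqrt t$, where $Z_t=t^{-1/2}\sum_{i\le t}\epsilon_iX_i$. The largest scores are about $a=\sqrt{2\log d}$. The offline estimator always holds the largest ones, so it pays $a^2/t$ per spare coordinate.

In (2), an active coordinate competes with its full value $Z_{t,j}/\sqrt t$. An inactive one competes with only $\eta Z_{t,j}/\sqrt t$. A coordinate therefore enters with score $a$ and leaves with score $\eta a$. If it enters in round $\nu$, later observations dilute its score to $a\sqrt{\nu/t}$. It thus survives until $t=\nu/\eta^2$, at a total cost of
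$$\sum_{t=\nu}^{\nu/\eta^2}\frac{a^2\nu}{t^2}\approx a^2(1-\eta^2).$$
Over the same rounds the offline estimator pays $a^2\log(1/\eta^2)$. The ratio is the discount in (3).

### 2.3 Why Correlated Designs Are Challenging

With correlated features, an active coordinate changes the gradients of its neighbors. An arbitrary starting point may contain clusters of correlated null coordinates, which can recruit new members that have small scores. We must show that all such clusters die out.

We do so by tracing an active coordinate backward in time. If the noise near it is weak, its ancestors must have geometrically growing norm, which is impossible. This confines the initial clusters to a small region, in which fresh data eventually wash out the noise.

## 3 Exact Risk Analysis

### 3.1 Assumptions and the Offline Benchmark

**Assumption 1 (Design).** $X_i\sim\mathcal N(0,\Sigma)$, where $\Sigma_{jj}=1$ and $\alpha I\preceq\Sigma\preceq LI$ for constants $\alpha,L>0$. The variables $\epsilon_i/\sigma$ are independent of the features and have a fixed sub-Gaussian law with mean zero and variance one.

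**Assumption 2 (Scaling).** We have $m=s-s^*\ge1$, $1\le s^*=O(m)$, and $\Lambda:=\log(T/N)\ge1$. The step size is either a constant in $(0,\min\{1,2/L\})$ or tends to zero with $d$. Moreover,
$$M:=\frac{s\Lambda\log d}{\eta}=d^{o(1)},\qquad N\gg\Big(\frac{s\log d}{\eta}\Big)^2 .$$

**Assumption 3 (Start).** $\Theta_N$ is an $s$-sparse function of the first $N$ observations, and
$$\|\Theta_N-\Theta^*\|\le C\sigma\sqrt{s\log d/N}\ \text{ whp},\qquad \min_{j\in S}|\Theta_j^*|\gg\sigma\sqrt{s\log d/N}.$$

These assumptions are in force throughout. They cover runs with $T\ll d$, and also runs much longer than any power of $d$.

The accuracy required of $\Theta_N$ is what the one-round recursion of Yang and Sun (2026) delivers under their choice of $s$, $\eta$ and $K$. Our analysis thus begins where theirs ends, and it places no condition on which null coordinates $\Theta_N$ contains. The signal condition holds for any $\Theta^*$ once $N$ is large enough.

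We speak of an *oracle start* if, in addition, $\Theta_N$ has support $S$ and $\|\Theta_N-\Theta^{\rm or}_N\|=o(\sigma/\sqrt N)$ whp.

**Proposition 3.1.** *Whp, the estimator (1) satisfies, for all $N\le t\le T$,*
$$\|\widehat\Theta_t-\Theta^*\|_\Sigma^2=(1+o(1))\,2m\sigma^2\log d/t .$$

### 3.2 Decoupling the Spare Coordinates

This subsection reduces OHT to scalar recursions. Here and in the proofs we rescale to $\sigma=1$. Put
$$a=\sqrt{2\log d},\qquad b=\log M=o(a^2),\qquad q=\max\{1-\eta\alpha,\ \eta L-1\}.$$
Then $\|I-\eta\Sigma\|\le q$ and $0<q\le1-c\eta$.

Let $\widehat\Sigma_t=t^{-1}\sum_{i\le t}X_iX_i^\top$ and $W_t=\sum_{i\le t}\epsilon_iX_i$. Define
$$v_t=\Sigma_{SS}^{-1}W_{t,S}/\sqrt t,\qquad \Theta_t^\circ=\Theta^*+v_t/\sqrt t,\qquad Z_t=W_t/\sqrt t-\Sigma v_t,$$
where $v_t$ is supported on $S$. Then $Z_{t,S}=0$. Given the noise, $G_t=\sqrt t\,Z_t$ has independent Gaussian increments with covariances $\epsilon_t^2\Gamma$, where
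$$\Gamma=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}\preceq\Sigma .$$
On the null coordinates, $\Gamma\succeq\alpha I$.

Call $i\ne j$ *adjacent* if $|\Sigma_{ij}|>M^{-2}$. Since $\sum_j\Sigma_{ij}^2\le L$, a coordinate and its neighbors number at most $D=\lceil LM^4\rceil$. Distances and balls refer to this graph. A set is *rooted* if it can be built from $S\cup\{j\}$, for some $j$, by repeatedly adding a neighbor of the current set.

**Lemma 3.2 (Noise).** *There is a sequence $\gamma\to0$ with $\gamma a\to\infty$ such that the following hold whp for all $N\le t\le T$. Call $i$ a leader if $\max_{N\le t\le T}|Z_{t,i}|\ge(1-3\gamma)a$.*

*(a) $\|(\widehat\Sigma_t-\Sigma)_{FF}\|\le C\sqrt{(s\log d+\log t)/t}$ for $|F|\le2s$, and $\|\epsilon_tX_t\|_\infty\le C\sqrt{\log t\,\log(dt)}$.*

*(b) $\|W_t\|_\infty\le2a\sqrt t$, $\|Z_t\|_\infty\le(1+\gamma)a$, and $\|v_t\|\le C\sqrt{s^*b}$. Within any fixed distance of $S$, $|Z_{t,j}|=O(\sqrt b)$.*

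*(c) There are $2sD$ pairwise nonadjacent coordinates with $|Z_{t,j}|\ge(1-\gamma)a$.*

*(d) No leader is adjacent to $S$, and no two leaders are within distance two. If $j$ is a null neighbor of a leader $i$, then $Z_{t,j}=\Sigma_{ji}Z_{t,i}+o(a)$.*

*(e) Every rooted set $V$ with $k\le M^2$ null elements satisfies $\|Z_{t,V}\|^2\le C_1(a^2+bk)$, where $C_1$ depends only on $L$.*

We represent an iterate $\Theta$ produced in round $t$ by $u=\sqrt t(\Theta-\Theta_t^\circ)$. For a step of round $t$ with input $\Theta$, let $u$ and $u^+$ represent the input and the output. Let $A^+$ be the new active set, and put
$$y=\sqrt t\big(\Theta-\eta\nabla\mathcal L_t(\Theta)-\Theta_t^\circ\big),\qquad\lambda=(1-2\gamma)\eta a.$$

**Lemma 3.3 (One Step).** *Whp, at every step, $A^+$ consists of $S$ and the $m$ null coordinates with the largest $|y_j|$. Each of these has $|y_j|\ge\lambda$, and $u^+=y_{A^+}$. Furthermore, $\|u^+\|\le Ca\sqrt s$, $\|Z_t-Z_{t-1}\|_\infty=o(\eta)$, and*
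$$y=(I-\eta\Sigma)u+\eta Z_t+e,\qquad\max_{|F|\le s}\|e_F\|=o(\eta).\tag{4}$$

Let $\delta=(1-q)/4$. Call $j$ *cold* in round $t$ if $|Z_{t,j}|\le\delta a$. The next lemma is the backward argument of Section 2.3.

**Lemma 3.4 (Confinement).** *Let $\eta$ be constant and $N'=N+\lceil\log d\rceil$. There is an integer $R=R(\alpha,L,\eta)$ for which the following holds whp. If $N'<t\le T$, $j$ is null, and the ball of radius $R$ about $j$ is cold in rounds $t-R,\dots,t$, then $j$ is inactive after every step of round $t$.*

Call the run *regular after round $N_*$* if two properties hold at every step of the rounds $N_*<t\le T$.

- We have $\|u^+_S\|=o(1)$, and the active null coordinates are pairwise nonadjacent.
- Every null $j$ that is active before or after the step satisfies
$$y_j=(1-\eta)u_j+\eta Z_{t,j}+o(\eta).\tag{5}$$

**Lemma 3.5 (Decoupling).** *Whp the run is regular after round $N_*$ in each of these cases:*

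*(i) $\eta$ is constant and $N_*=\lceil CN\rceil$, for a suitable $C=C(\alpha,L,\eta)$;*

*(ii) the start is an oracle start and $N_*=N$;*

*(iii) $\Sigma=I$ and $N_*=N+\lceil\eta^{-1}\log d\rceil$.*

### 3.3 Lifetimes and Cumulative Risk

We can now describe the trajectory.

**Theorem 3.6 (Lifetime Law).** *Suppose Assumptions 1–3 hold and $\eta$ is constant. There is $C_*=C_*(\alpha,L,\eta)$ such that whp the following hold for all $C_*N\le t\le T$.*

*(a) The support of $\Theta_t$ consists of $S$ and $m$ null coordinates. If such a null coordinate $j$ last entered in round $\nu$, it is expelled in round $(1+o(1))\nu/\eta^2$, unless the run ends first.*

*(b) If also $t\ge\nu+\log d$, then $|\Theta_{t,j}|=(1+o(1))\,\sigma\sqrt{2\nu\log d}\,/\,t$.*

*(c) We have*
$$\eta^2-o(1)\le\frac{t\,\|\Theta_t-\Theta^*\|_\Sigma^2}{2m\sigma^2\log d}\le1+o(1).$$

**Theorem 3.7 (Exact Risk).** *Under the same conditions, whp, for all $C_*N\le t\le\eta^2T$,*
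$$\mathcal R(t,t/\eta^2)=(1+o(1))\,2m\sigma^2(1-\eta^2)\log d.$$
*If $T/N\to\infty$, then in probability*
$$\frac{\mathcal R(N,T)}{\sum_{N<t\le T}\|\widehat\Theta_t-\Theta^*\|_\Sigma^2}\longrightarrow\frac{1-\eta^2}{\log(1/\eta^2)}<1 .$$

The statements about $\Theta_t$ also hold in the Euclidean norm. Hence, for fixed $\eta$, the order $s\sigma^2\log d/t$ of Yang and Sun (2026) is attained, but without the factor $\alpha^{-2}$. After round $C_*N$, OHT is never worse than (1) to leading order, and it is strictly better over every period $[t,t/\eta^2]$.

The improvement is not spread evenly over time.

**Corollary 3.8 (Sawtooth).** *Let $\eta$ be constant, and assume an oracle start. Fix $x>1$ that is not an integer power of $\eta^{-2}$, and let $f$ be the fractional part of $\log x/\log(\eta^{-2})$. At $t=\lfloor xN\rfloor\le T$, whp,*
$$\|\Theta_t-\Theta^*\|_\Sigma^2=(1+o(1))\,\eta^{2f}\cdot2m\sigma^2\log d/t.$$

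So the error falls like $t^{-2}$, rises abruptly by the factor $\eta^{-2}$, and repeats.

The lifetime law also tells true coordinates from false ones. Let $\widetilde\Theta_t$ keep those entries of $\Theta_t$ that have been active without interruption since round $\lfloor\eta^2t/2\rfloor$.

**Corollary 3.9 (Pruning by Age).** *Under the conditions of Theorem 3.6, whp, for all $C_*N\le t\le T$, the vector $\widetilde\Theta_t$ has support $S$ and $\|\widetilde\Theta_t-\Theta_t^{\rm or}\|=o(\sigma/\sqrt t)$.*

Pruning requires storing $s$ entry times. It uses neither $\sigma$, nor $s^*$, nor a threshold on the coefficients. It also produces an oracle start from the data.

## 4 Vanishing Step Sizes

The discount in Theorem 3.7 tends to zero with $\eta$. This suggests a second question:

> *Can a small step size make the spare coordinates free, without pruning?*

In our regime it cannot. A diluted score $a\sqrt{\nu/t}$ reaches the level of ordinary fluctuations when $t\approx\nu\log d$. Soon afterward it crosses zero, and the coordinate is expelled however low the barrier is.

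**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $\eta\to0$. Assume either $\Sigma=I$ or an oracle start. Let $\ell=\log\min\{\eta^{-2},\log d\}$, and suppose $\log(T/N)\gg\ell$. Then*
$$\mathcal R(N,T)=(1+o_P(1))\,\frac{2m\sigma^2\log d}{\ell}\,\log(T/N).$$

Here OHT improves on (1) by the unbounded factor $\ell$. The best constant per spare coordinate is $2\sigma^2\log d/\log\log d$. It is attained by every $\eta\le(\log d)^{-1/2}$ allowed by Assumption 2.

## 5 Conclusions

Warm-started hard thresholding is a different estimator from best subset selection, even when it has unlimited time to converge in each round. Its step size sets the lifetime of false selections. That lifetime determines the risk and also reveals the true support.

Our results require standardized Gaussian features, subpolynomial sparsity and a detectable signal. They are limits in which $\log d$ is large, and we make no claim about the accuracy of the constants in moderate dimension. Polynomial sparsity and low-rank matrix sensing remain open. We expect the latter to behave differently, because a singular subspace can rotate without crossing an entry barrier.

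## References

- Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23.
- Blumensath, T. and Davies, M. E. (2008). Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* 14.
- Burda, Z., Kieburg, M. and Maciocha, T. (2026). Universality of order statistics for Brownian reshuffling. arXiv:2603.24151.
- Fan, J., Gong, W., Li, C. J. and Sun, Q. (2018). Statistical sparse online regression: a diffusion approximation perspective. *AISTATS*.
- Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.
- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9.
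- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.
- Sun, L., Wang, M., Zhu, S. and Barbu, A. (2018). A novel framework for online supervised learning with feature selection. arXiv:1803.11521.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yang, S. and Sun, Q. (2026). Online generalized sparse regression: how does overparametrization help? arXiv:2608.17466.
- Yuan, X.-T. and Li, P. (2022). Stability and risk bounds of iterative hard thresholding. arXiv:2203.09413.
- Zhou, Z. and Lin, N. (2026). Adaptive iterative hard thresholding for online high-dimensional quantile regression. arXiv:2606.28652.

# Appendix

Appendix A proves the results of Section 3, and Appendix B proves Theorem 4.1.

Let $Q_t=\sum_{i\le t}\epsilon_i^2$. By Bernstein's inequality and a union bound, whp
$$|Q_t/t-1|\le t^{-1/3}\quad\text{and}\quad|\epsilon_t|\le C\sqrt{\log t}\qquad\text{for all }t\ge N.$$
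We condition on such a noise sequence throughout, and let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. Pathwise arguments take place on the events of Assumption 3 and of the lemmas already proved. We repeatedly use the maximal inequality of Lemma A.1, stated at the end of Appendix A.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

It suffices to treat each small fixed $\gamma$, with error $4\sqrt\gamma\,a$ in (d). We may then let $\gamma\to0$ slowly.

(a) For a fixed $F$, the sample covariance error is at most $CL(\sqrt z+z)$, where $z=(|F|+x)/t$, except with probability $2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). Take $x=3s\log d+2\log t$ and sum over $F$ and $t$. The second bound follows from Gaussian tails.

(b) Apply Lemma A.1 to the coordinates of $W_t$ and $G_t$. A neighborhood of $S$ of fixed radius is deterministic and has $M^{O(1)}$ elements.

For (c) and (d), note that if $i$ is null and not adjacent to $S$, then Cauchy–Schwarz gives
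$$|\Gamma_{ji}-\Sigma_{ji}|\le\sqrt{s/\alpha}\,M^{-2}=o(1)\quad\text{for all }j.\tag{6}$$

(c) Choose greedily at least $d/(2D)$ null coordinates that are adjacent neither to each other nor to $S$. Split them into $2sD$ groups of size $d^{1-o(1)}$. By (6), two members of a group satisfy $\mathbb E(Z_{t,i}-Z_{t,j})^2=2+o(1)$. The Sudakov–Fernique inequality shows that the maximum over a group has mean at least $(1-o(1))a$. By Gaussian concentration, it is below $(1-\gamma/2)a$ with probability at most $d^{-c\gamma^2}$.

Take a union bound over the groups and over a grid of fixed mesh $h$ in $\log t$. There are $d^{o(1)}$ events. In the grid cell starting at $t'$, each coordinate of $G_t-G_{t'}$ has variance at most $2ht'$. Lévy's maximal inequality, a union bound and (b) give $\|Z_t-Z_{t'}\|_\infty\le C\sqrt h\,a$ in all cells whp. Choose $h$ with $C\sqrt h\le\gamma/2$.

(d) By (b), no leader is adjacent to $S$. A given null $i$ is a leader with probability at most $d^{-1+6\gamma+o(1)}$. For null $j\ne i$, the process $Z_{t,j}-(\Gamma_{ji}/\Gamma_{ii})Z_{t,i}$ is independent of the process $Z_{t,i}$. Its modulus reaches $3\sqrt\gamma\,a$ with probability at most $d^{-9\gamma+o(1)}$.

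There are at most $dD^2$ pairs within distance two, so whp no such pair has both properties. By (6), every null $j\neq i$ within distance two of a leader $i$ then satisfies
$$|Z_{t,j}-\Sigma_{ji}Z_{t,i}|\le4\sqrt\gamma\,a.$$
Since $|\Sigma_{ji}|\le1-\alpha$, such a $j$ is not a leader when $\gamma$ is small.

(e) There are at most $d(2M^2D)^k$ rooted sets with $k\le M^2$ null elements. For each, apply Lemma A.1 in dimension $k$, with $h=1/6$ and $x=C(a^2+bk)$, and use $\Gamma\preceq LI$. For large $C$, the failure probabilities sum to $o(1)$. ∎

### A.2 Proof of Proposition 3.1

Let $x=\sqrt t(\widehat\Theta_t-\Theta^*)$ and $w=W_t/\sqrt t$. Optimality gives $x^\top\widehat\Sigma_tx\le2\langle x,w\rangle$. By Lemma 3.2(a,b), $\|x\|\le Ca\sqrt s$, so the support of $\widehat\Theta_t$ contains $S$. Consequently
$$x^\top\widehat\Sigma_tx=\max_{A\supseteq S,\ |A|=s}w_A^\top\widehat\Sigma_{t,AA}^{-1}w_A .$$
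Replacing $\widehat\Sigma_t$ by $\Sigma$ changes each side by a factor $1+o(1)$. With $J=A\setminus S$, block inversion gives
$$w_A^\top\Sigma_{AA}^{-1}w_A=\|v_t\|_\Sigma^2+Z_{t,J}^\top\Gamma_{JJ}^{-1}Z_{t,J}.$$
The first term is $o(ma^2)$.

Apply Lemma A.1 in dimension $m$ and take a union bound over at most $d^m$ sets $J$. For every small fixed $h$, whp the second term is always at most $(1+5h)ma^2$. Conversely, take $J$ from Lemma 3.2(c). Then $\Gamma_{JJ}\preceq(1+sM^{-2})I$, and the second term is at least $(1-o(1))ma^2$. ∎

### A.3 Proof of Lemma 3.3

Initially $S$ is active and $\|u\|\le Ca\sqrt s$. Assume that this holds before a step of round $t$, and put $\tilde u=\sqrt t(\Theta-\Theta_t^\circ)$. Since $\nabla\mathcal L_t(\Theta)=\widehat\Sigma_t(\Theta-\Theta^*)-W_t/t$,
$$y=(I-\eta\Sigma)\tilde u+\eta Z_t-\eta(\widehat\Sigma_t-\Sigma)(\tilde u+v_t).$$

Let $\omega_t^2=s\log t\,\log(dt)/t$. This decreases for $t\ge(s\log d/\eta)^2$, and at that point it is $O(\eta^2b/\log d)$. Hence $\omega_t=o(\eta)$.

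A new observation changes $W$ by $\epsilon_tX_t$. By Lemma 3.2(a,b), both $\|\tilde u-u\|$ and $\|Z_t-Z_{t-1}\|_\infty$ are therefore $O(\omega_t+a\sqrt s/t)=o(\eta)$. On any $s$ coordinates, the last term of the display has norm
$$O\big(\eta(s\log d/\sqrt t+\omega_t)\big)=o(\eta).$$
This proves (4).

The vector to be thresholded, multiplied by $\sqrt t$, is $\sqrt t\,\Theta^*+v_t+y$. Since $\|v_t+y\|_\infty=O(a\sqrt s)$, Assumption 3 shows that $S$ is kept. The descriptions of $A^+$ and $u^+$ follow. Also
$$\|u^+\|\le q\|u\|+2\eta a\sqrt s+o(\eta).$$
As $1-q\ge c\eta$, this closes the induction when $C$ is large.

We record a bound that will be used repeatedly. Suppose $|F|\le s$, and let $E$ be disjoint from $F$ and have no neighbor in $F$. Then
$$\|(\Sigma u_E)_F\|\le sM^{-2}\|u\|=o(1).\tag{7}$$

At least $sD\ge m$ of the coordinates in Lemma 3.2(c) are neither active nor adjacent to an active coordinate. By (4) and (7), they have $|y_j|\ge\eta(1-\gamma)a-o(\eta)\ge\lambda$. So the $m$ largest null values are at least $\lambda$. ∎

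### A.4 Proof of Lemma 3.4

Suppose that $j$ is active after a step of round $t$. For $0\le i\le\lceil\log d\rceil$, let $u^{(i)}$ be the iterate $i$ steps earlier, with active set $A^{(i)}$. Since $t>N'$, each of these iterates is the output of a step. Let $Z^{(i)}$ be the score vector in the round of that step.

Set $V_0=S\cup\{j\}$. Obtain $V_{i+1}$ from $V_i$ by adding all members of $A^{(i+1)}$ adjacent to $V_i$. Each $V_i$ is rooted and lies within distance $i$ of $V_0$. Put $x_i=\|u^{(i)}_{V_i}\|$, so that $x_0\ge\lambda$. By (4) and (7),
$$x_i\le qx_{i+1}+\eta\big\|Z^{(i)}_{V_i\cap A^{(i)}}\big\|+o(1).\tag{8}$$

Let $g=(1-3\delta)/q>1$, and choose $R$ with $\delta\eta g^R\ge2\sqrt{C_1}$. We show by induction that $x_{i+1}\ge gx_i$. Assume this for all smaller indices, so that $x_i\ge g^i\lambda$. By (8), it suffices to bound the noise term by $2\delta x_i$.

*Case $i<R$.* The set $V_i$ is cold in the relevant round, by the hypothesis and Lemma 3.2(b). It contains at most $x_i^2/\lambda^2$ null members of $A^{(i)}$, and $Z^{(i)}$ vanishes on $S$. The noise term is thus at most $\eta\delta a\,x_i/\lambda\le2\delta x_i$.

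*Case $i\ge R$.* Each null member of $V_i$ contributed at least $\lambda^2$ to $x_{i'}^2$ at the stage $i'$ when it was added. The number $k$ of these members therefore satisfies
$$k\le\lambda^{-2}\sum_{i'\le i}x_{i'}^2\le Cx_i^2/a^2,$$
by the geometric growth so far. Also $k\le s(i+1)\le M^2$. By Lemma 3.2(e) and $b=o(a^2)$, the noise term is at most $\sqrt{C_1}\,a+o(x_i)$. This is at most $2\delta x_i$ by the choice of $R$.

At $i=\lceil\log d\rceil$ we obtain $x_i\ge d^{\,c}\lambda$. This contradicts $x_i\le Ca\sqrt s$, because $s=d^{o(1)}$. ∎

### A.5 Proof of Lemma 3.5

**Step 1: Dynamics outside an isolated set.** Suppose that at some moment the active set lies in a set $B\supseteq S$. We claim that, for as long as
$$\max_{j\notin B}|(\Sigma u_B)_j|=o(1)\tag{9}$$
holds before each step, the following are true.

- Every active coordinate outside $B$ is a leader.
- Equation (5) holds for each $j\notin B$ that is active before or after the step.

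We use induction on the steps. Leaders are pairwise nonadjacent, so (4), (7) and (9) give (5) for every $i\notin B$ that is active before the step.

Suppose such an $i$ entered in round $\nu$. Iterate (5) from its entry, using $\|Z_t-Z_{t-1}\|_\infty=o(\eta)$. At its $k$th step, counting the entry step as the first,
$$y_i=Z_{t,i}-(1-\eta)^kZ_{\nu,i}+o(1).\tag{10}$$
In particular, $|Z_{t,i}-u_i|\le(1+o(1))a$ before the present step.

Now let $j\notin B$ be inactive. Suppose first that it has an active neighbor $i\notin B$. By Lemma 3.2(d), this neighbor is unique, and
$$|y_j|/\eta=|Z_{t,j}-\Sigma_{ji}u_i|+o(1)=|\Sigma_{ji}|\,|Z_{t,i}-u_i|+o(a)\le(1-\alpha+o(1))a.$$
Thus $|y_j|<\lambda$, and $j$ cannot enter.

If $j$ has no such neighbor, then $y_j=\eta Z_{t,j}+o(\eta)$, which is (5). Entry then requires $|Z_{t,j}|\ge(1-2\gamma)a-o(1)$, so an entering $j$ is a leader. This proves the claim.

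Also, whenever no active null coordinate is adjacent to $S$, (4) and (7) give
$$\|u_S^+\|\le q\|u_S\|+o(\eta).\tag{11}$$

**Step 2: Cases (ii) and (iii).** Lemma 3.2(a,b) gives, for $N\le t\le T$,
$$\sqrt t\,\|\Theta_t^{\rm or}-\Theta_t^\circ\|=\big\|(\widehat\Sigma_{t,SS}^{-1}-\Sigma_{SS}^{-1})W_{t,S}\big\|/\sqrt t=o(1).\tag{12}$$
An oracle start therefore has $\|u\|=o(1)$. Take $B=S$. While all active null coordinates are leaders, (11) keeps $\|u_S\|=o(1)$, uniformly in the number of steps. This gives (9) for the next step, so Step 1 applies throughout. Case (ii) follows.

If $\Sigma=I$, the graph has no edges and (4) implies (5). Inequality (11) holds with $1-\eta$ in place of $q$. It gives $\|u_S\|=o(1)$ after $\eta^{-1}\log d$ steps. Case (iii) follows.

**Step 3: Isolating an arbitrary start.** Let $\eta$ be constant, and let $A'$ be the active set at the end of round $N'$. Call $j$ *hot* if $|Z_{N',j}|>\delta a/2$. Fix an integer $H>8C_1/\delta^2$, and put $\rho=(2R+1)(H+1)$.

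Every ball of radius $\rho$ contains fewer than $H$ hot points. Otherwise, join $H$ of them to the center by shortest paths and add $S$. The result is a rooted set with $O(1)$ null elements that violates Lemma 3.2(e).

The $\rho$-neighborhood $U$ of $A'$ is $\mathcal F_{N'}$-measurable and has $M^{O(1)}$ elements. Applying Lemma A.1 conditionally on $\mathcal F_{N'}$, we obtain whp
$$Z_{t,j}=\sqrt{N'/t}\,Z_{N',j}+o(a)\qquad(j\in U,\ N'-R\le t\le T).\tag{13}$$
The $R$ rounds before $N'$ are covered by Lemma 3.3. Hence every point of $U$ that is not hot is cold in all these rounds.

For $i\in A'$, consider the $H$ disjoint shells
$$\{j:|\operatorname{dist}(i,j)-(2R+1)k|\le R\},\qquad k=1,\dots,H.$$
One of them contains no hot point. Let $r_i$ be its middle radius, and put
$$B=\bigcup_{i\in A'}\{j:\operatorname{dist}(i,j)\le r_i\}.$$

Suppose $j\in B$ has a neighbor outside $B$. Then $\operatorname{dist}(i,j)\ge r_i$ for all $i\in A'$, with equality for some $i$. Hence $j\notin A'$, and the $R$-ball about $j$ lies in a shell without hot points. By Lemma 3.4, $j$ is never active after round $N'$.

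So no active member of $B$ is adjacent to the complement of $B$. By (7), condition (9) holds from the end of round $N'$ onward, and Step 1 applies.

**Step 4: Emptying the isolated set.** By (13), all of $U$ is cold for $t\ge16N'/\delta^2$. The $R$-neighborhood of $B$ lies in $U$. By Lemma 3.4, from $R$ rounds later onward no null member of $B$ is active. From then on, all active null coordinates are leaders and satisfy (5). After a further $\lceil\log d\rceil$ rounds, (11) gives $\|u_S\|=o(1)$. Since $\log d=o(N)$, case (i) follows. ∎

### A.6 Proof of Theorem 3.6

**Step 1: Stays in a regular run.** This step applies to all step sizes in Assumption 2 and is used again in Appendix B.

A *stay* is a maximal stretch of steps during which one null coordinate remains active. A stay in progress at the end of round $N_*$ is *inherited*, and we assign it the starting round $N_*$. Later stays are *new*. Pairing each entering coordinate with one expelled at the same step arranges the stays into $m$ sequences, called *slots*. With an oracle start, the first step opens all $m$ slots.

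Put $\bar\lambda=(1+2\gamma)\eta a$ and $k_1=\lceil\eta^{-1}\log d\rceil$. Consider a stay of coordinate $j$ with starting round $\nu$. We need four facts.

**(F1)** *A new stay has $|Z_{\nu,j}|=(1+o(1))a$ and satisfies (10). For every stay, $y_j=Z_{t,j}+o(1)$ once $t\ge\nu+k_1$.*

At entry, $\lambda\le|y_j|=\eta|Z_{\nu,j}|+o(\eta)\le\bar\lambda$. The other claims follow by iterating (5), because $(1-\eta)^{k_1}a\sqrt s=o(1)$. They include the step at which $j$ is expelled.

**(F2)** *The coordinate is expelled if $|y_j|<\lambda$, and it is kept if $|y_j|>\bar\lambda$.*

The first claim is part of Lemma 3.3. For the second, an expelled coordinate is replaced by an entering one that is at least as large, and entering values are at most $\bar\lambda$.

**(F3)** *A new stay survives its first $k_0=\lceil a/\eta\rceil$ steps. After them, $y_j=Z_{t,j}+o(1)$.*

During these steps $Z_{t,j}=Z_{\nu,j}+o(a)$. So (5) gives $y_j=(1+o(1))(1-(1-\eta)^k)Z_{\nu,j}$. For $k\ge2$, its modulus is at least $(1-o(1))(2-\eta)\eta a>\bar\lambda$. The second claim follows from (10), since $ae^{-a}\to0$.

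**(F4)** *The sign $\varsigma$ of $u_j$ is constant during a stay.*

If $\varsigma u_j\ge\lambda$, then (5) gives $\varsigma y_j\ge(1-\eta)\lambda-\bar\lambda>-\lambda$. So $j$ cannot be kept with the opposite sign.

Number the stays in order of appearance, breaking ties by coordinate. The starting round $\nu_p$ of stay $p$ is a stopping time, and its coordinate $j_p$ and sign $\varsigma_p$ are $\mathcal F_{\nu_p}$-measurable. For all $t\ge\nu_p$,
$$Z_{t,j_p}=\sqrt{\nu_p/t}\,Z_{\nu_p,j_p}+\xi_p(t),\qquad\xi_p(t)=\frac{G_{t,j_p}-G_{\nu_p,j_p}}{\sqrt t}.\tag{14}$$
Lemma A.1 applies to $\xi_p$ conditionally on $\mathcal F_{\nu_p}$.

**Step 2: Constant step size.** Take $N_*$ from Lemma 3.5(i). Whp, $|\xi_p(t)|=O(\sqrt b)=o(a)$ for all $p\le M^2$ and $\nu_p\le t\le T$.

Consider these first $M^2$ stays. By (F1)–(F3) and (14), a new stay ends when $\sqrt{\nu_p/t}=\eta+o(1)$, and an inherited one ends before round $2N_*/\eta^2$. Each slot therefore contains $O(\Lambda)$ of these stays. Since $m\Lambda=o(M^2)$, there are no further stays. Choosing $C_*$ with $C_*N\ge2N_*/\eta^2$ proves (a).

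For a new stay, (10) and (14) give, after its $k$th step,
$$|u_j|=a\,\big|\sqrt{\nu/t}-(1-\eta)^k\big|+o(a),\qquad k\ge t-\nu+1 .\tag{15}$$
This proves (b). It also shows that $\lambda\le|u_j|\le(1+o(1))a$ throughout the stay.

Finally, let $J$ be the set of active null coordinates at the end of round $t$. By regularity,
$$\sqrt t(\Theta_t-\Theta^*)=u_J+u_S+v_t,\qquad\|u_J\|_\Sigma^2=(1+o(1))\|u_J\|^2 .\tag{16}$$
Since $\|u_S+v_t\|=o(a\sqrt m)$, part (c) follows. ∎

### A.7 Proof of Theorem 3.7

Fix a slot, and let its stay in round $t$ have starting round $\nu$. By Theorem 3.6(a), this stay ends at $(1+o(1))\nu/\eta^2$. The next one lasts at least until $(1-o(1))t/\eta^2$. The first $\log d$ rounds of a stay contribute $O(a^2\log d/N)=o(a^2)$.

By (15), the sum of $u_j^2/n$ over the rounds $t<n\le t/\eta^2$ in this slot is therefore
$$a^2\left[\nu\Big(\frac1t-\frac{\eta^2}{\nu}\Big)+\frac{\nu}{\eta^2}\Big(\frac{\eta^2}{\nu}-\frac{\eta^2}{t}\Big)+o(1)\right]=a^2\big(1-\eta^2+o(1)\big).$$
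Summing over the slots and using (16) gives the first claim.

For the second claim, cut $[C_*N,T]$ into $\Lambda/\log(\eta^{-2})+O(1)$ periods. By Lemma 3.3, the rounds before $C_*N$ and the last incomplete period contribute $O(sa^2)=o(ma^2\Lambda)$. By Proposition 3.1, the denominator is $(1+o(1))ma^2\Lambda$. ∎

### A.8 Proofs of Corollaries 3.8 and 3.9

With an oracle start, the proof of Theorem 3.6 applies with $N_*=N$, by Lemma 3.5(ii). All slots open in round $N+1$. For each fixed $k$, their $k$th replacements occur in rounds $(1+o(1))N\eta^{-2k}$. At $t=\lfloor xN\rfloor$, every slot thus has $\nu/t=\eta^{2f}+o(1)$. Corollary 3.8 follows from (15) and (16).

For Corollary 3.9, the coordinates of $S$ are active from round $N$ onward. By Theorem 3.6(a), every active null coordinate entered after round $(1-o(1))\eta^2t$. Pruning therefore leaves exactly $S$. Now combine $\|u_S\|=o(1)$ with (12). ∎

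### A.9 Supporting Lemma

**Lemma A.1.** *Let $U_t=\sum_{\nu<i\le t}\epsilon_ig_i$, where $\nu\ge0$ and the $g_i$ are independent $\mathcal N(0,I_k)$ vectors. For fixed $h\in(0,1/4)$, large $d$, $t_1\ge N$, $\Lambda'\ge1$ and $x>0$,*
$$\mathbb P\Big(\max_{t_1\le t\le t_1e^{\Lambda'}}\|U_t\|^2/t\ge x\Big)\le\frac{2\Lambda'}{h}\,h^{-k/2}\,e^{-(1-3h)x/2}.$$
*In particular, consider scalar walks whose $g_i$ have variance at most one. For fixed $r>0$, the quantity $\max_{N\le t\le T}|U_t|/\sqrt t$ exceeds $ra$ with probability at most $d^{-r^2+o(1)}$. Whp it is $O(\sqrt b)$ simultaneously for any $M^{O(1)}$ such walks.*

*Proof.* Cover the range by at most $2\Lambda'/h$ blocks $[t',e^ht']$. On a block, put $\bar Q=Q_{\lfloor e^ht'\rfloor}\le(1+o(1))e^ht'$. The process $\exp\{(1-h)\|U_t\|^2/(2\bar Q)\}$ is a submartingale whose final mean is at most $h^{-k/2}$. Apply Doob's inequality and use $(1-h)e^{-h}>1-2h$. The two consequences follow from $\Lambda\le M=d^{o(1)}$. ∎

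## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

By Lemma 3.5(ii,iii), the run is regular after a round $N_*\le N+k_1$. Note that $sk_1/N\to0$. The rounds up to $N_*$ therefore contribute $O(sa^2k_1/N)=o(a^2)$.

We use the stays of Appendix A.6. Let $\tau_p=\log(\nu_p'/\nu_p)$, where $\nu_p'$ is the round in which stay $p$ ends, or $T$ if it is unfinished. Put
$$\mu=ae^{-\ell/2}=\max\{\eta a,\sqrt2\},$$
and note that $\ell\to\infty$ and $\ell=o(a^2)$.

**Step 1: Lower bound on lifetimes.** Call stay $p$ *typical* if $|\xi_p(t)|\le\ell$ for $\nu_p\le t\le\nu_pe^\ell$. By Lemma A.1, this fails with conditional probability at most $C\ell e^{-\ell^2/4}=o(1)$.

Take a new typical stay past its first $k_0$ steps. While $\log(t/\nu_p)\le\ell-4\log\ell$, (F3) and (14) give
$$|y_{j_p}|\ge(1-o(1))\ell^2\mu-\ell-o(1)>\bar\lambda .$$
By (F2), such a stay has $\tau_p\ge\ell-4\log\ell$, unless it is unfinished.

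**Step 2: Upper bound on lifetimes.** Let $t_i=\lceil\nu_pe^{\ell+i}\rceil$ and $x_i=\varsigma_p\xi_p(t_i)$ for $i\ge1$. Let $\chi_p$ be the first $i$ with $x_i\le-2$.

If the stay reaches round $t_{\chi_p}\le T$, then (F1) and (14) give
$$\varsigma_py_{j_p}\le(1+\gamma)e^{-1/2}\mu-2+o(1)\le0.7\,\eta a-1+o(1)<\lambda .$$
By (F2) and (F4), the stay then ends. Hence $\tau_p\le\ell+\chi_p+1$ for every stay.

We claim that
$$\mathbb P(\chi_p>k\mid\mathcal F_{\nu_p})\le Ce^{-ck}.\tag{17}$$
Put $t_0=\nu_p$ and $x_0=0$. Then $x_i=\sqrt{t_{i-1}/t_i}\,x_{i-1}+g_i$. The coefficients are at most $2/3$, and the $g_i$ are conditionally independent centered Gaussians with variances in $[c,C]$. The covariance matrix of $(x_1,\dots,x_k)$ therefore has its eigenvalues in an interval $[c',C']$, with $c'>0$, that does not depend on $k$.

In law, this vector equals $x'+\sqrt{c'}\,g'$. Here $g'$ is standard Gaussian, and $x'$ is an independent centered Gaussian vector with covariance at most $C'I$. Except with probability $e^{-k}$, we have $\|x'\|^2\le Ck$, so half of the entries of $x'$ are bounded by a constant. Given $x'$, each of these indices independently has probability at least $c$ of giving $x_i\le-2$. This proves (17).

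**Step 3: The number of stays.** Let $P$ be the number of stays, and put $P_0=m\Lambda/\ell\gg m$. Each slot covers the whole run after $N_*$, so
$$\sum_{p\le P}\tau_p=(1+o(1))\ell P_0 .\tag{18}$$

Let $P'=\min\{P,\lfloor2P_0\rfloor\}$. Among the first $P'$ stays, at most $2m$ are inherited or unfinished. By Markov's inequality, $o_P(P_0)$ of them are atypical. By (17), $\sum_{p\le P'}\chi_p=O_P(P_0)$. Steps 1 and 2 now yield
$$\sum_{p\le P'}\tau_p=\ell P'+o_P(\ell P_0).$$
Comparing with (18) gives $P'\le(1+o_P(1))P_0$, so $P'=P$ whp. It follows that $P=(1+o_P(1))P_0$.

**Step 4: The cost of the stays.** Let $I_p$ be the set of rounds after $N_*$ at whose end stay $p$ is in progress. For $t\in I_p$, (F1) and (14) give
$$\sqrt t\,\Theta_{t,j_p}=\sqrt{\nu_p/t}\,Z_{\nu_p,j_p}+\xi_p(t)+r_p(t).$$
Here $r_p(t)=O(a\sqrt s)$ always, and $r_p(t)=o(1)$ for $t\ge\nu_p+k_1$. We evaluate the three terms in the squared norm $\sum_p\sum_{t\in I_p}f_p(t)^2/t$.

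The first term gives
$$\sum_pZ_{\nu_p,j_p}^2\big(1-e^{-\tau_p}+o(1)\big).$$
Every summand is at most $(1+o(1))a^2$. By Steps 1 and 3, all but $o_P(P_0)$ of them equal $(1+o(1))a^2$. The sum is thus $(1+o_P(1))a^2P_0$.

For the second term, $\xi_p(t)$ has a bounded conditional fourth moment. By Cauchy–Schwarz and (17),
$$\mathbb E\Big[\sum_{t=\nu_p}^{t_{\chi_p}}\frac{\xi_p(t)^2}{t}\,\Big|\,\mathcal F_{\nu_p}\Big]\le C\Big(\ell+\sum_{i\ge1}\mathbb P(\chi_p\ge i\mid\mathcal F_{\nu_p})^{1/2}\Big)=O(\ell).$$
Summing over $p\le P'$ gives $O_P(\ell P_0)=o_P(a^2P_0)$.

The third term gives $o(m\Lambda)+O(Psa^2k_1/N)=o_P(a^2P_0)$.

Finally, $\mathbb E\sum_{N<t\le T}\|v_t\|^2/t=O(s^*\Lambda)$ and $\|u_S\|=o(1)$. So the coordinates in $S$ contribute $O_P(m\Lambda)=o_P(a^2P_0)$. By (16) and the triangle inequality,
$$\mathcal R(N,T)=(1+o_P(1))\,a^2P_0=(1+o_P(1))\,\frac{2m\Lambda\log d}{\ell}.$$
Restoring $\sigma$ proves the theorem. ∎
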